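\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Assump}[Thm]{Assumption}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Example}[Thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\HH}{\mathcal H}
\newcommand{\U}{\mathcal U}
\newcommand{\UU}{\mathbb U}
\newcommand{\VV}{\mathcal V}
\newcommand{\MM}{\mathcal M}
\newcommand{\TT}{\mathcal T}
\newcommand{\amax}{a_{\max}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Existence of Optimal Controls for Nonlocal Epidemic Models with Age and Space Structure:\\ A Cohort Criterion and a Counterexample}
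\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which sets of vaccination strategies lead to solvable optimal control problems for nonlocal epidemic models with age structure and diffusion. For models with the usual compartmental sign structure, we first show that the state exists on every time horizon. We then consider a weakly closed set of nonnegative controls that is bounded in $L^2(0,T;L^\infty)$. Optimal controls exist if the spatial moments of the vaccination effort accumulated by the birth cohorts form relatively compact sets. No regularity in time is required. If the control acts everywhere, this condition is also necessary for all quadratic problems that track state and control to be solvable. Finally, we construct SVIR models in which the standard quadratic cost has no minimizer among fully distributed controls with box constraints.
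\end{abstract}

\noindent\textbf{\textit{Key words---}} epidemic models, age structure, bilinear control, existence, nonexistence

\noindent\textbf{\textit{MSC---}} 49J20, 49J45, 35Q92, 92D30, 35K57

\section{Introduction}

Adding a vaccination rate $u(t)$ to the model of Kermack and McKendrick \cite{KM} gives
\[
\dot S=-\lambda IS-uS,\qquad \dot I=\lambda IS-\gamma I,\qquad \dot R=\gamma I+uS .
\]
A rapidly switching rate has almost the same effect on this system as its average, and this is why optimal rates exist. Diffusion averages oscillations in space in a similar way. Age behaves differently. People born at nearby dates can be treated in entirely different ways throughout their lives, and nothing in the dynamics mixes them.

This matters when one minimizes a cost such as
\begin{equation}\label{eq:J}
J(u,y)=\frac12\int_G|g\cdot y|^2+\frac\alpha2\int_G u^2,\qquad G=(0,T)\times(0,\amax)\times\Omega ,
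\end{equation}
where $y$ is the vector of compartments, $g$ is a vector of weights, $\alpha\ge0$, and
\begin{equation}\label{eq:box}
0\le u(t,a,x)\le\bar u\quad\text{a.e. in }G .
\end{equation}
Azmi and Schlosser \cite{AS} posed this problem for a general class of nonlocal models. Their existence theorem \cite[Thm.~3.1]{AS} concerns controls
\begin{equation}\label{eq:classes}
u(t,a,x)=\sum_{i=1}^M\sum_{j=1}^N u_{ij}(t)\one_{\Omega_i}(x)\one_{[a_{j-1},a_j]}(a)
\end{equation}
with fixed disjoint regions and fixed age classes. It requires a penalty or a bound on $\partial_tu$, and it relies on a state equation that is solved for short times.

We ask which restriction on the controls is really needed. We call a set of controls \emph{cohort compact} if the effort accumulated along the lines $t-a=\text{const}$, tested in space, ranges over a relatively compact set (Definition~\ref{def:cc}). The control sets in the first two results below are weakly closed and bounded in $L^2(0,T;L^\infty)$.
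\begin{enumerate}
\item On a cohort compact set, optimal controls exist whenever the states exist and are uniformly bounded (Theorem~\ref{thm:exist}). For compartmental models and nonnegative controls, the states have this property for every $T$ (Theorem~\ref{thm:state}). Thus both conditions on $\partial_tu$ can be deleted from the theorem of \cite{AS}. One may also allow arbitrary dependence on $x$ and optimize the age classes themselves.
\item The condition is exact. Consider a compartmental model with nonnegative controls in which the control acts everywhere. Then the sum of $J$ and quadratic tracking terms for $y$ and $u$ has a minimizer for every choice of these terms \emph{if and only if} the control set is cohort compact (Theorem~\ref{thm:main}). The criterion does not involve the coefficients of the model.
\item Existence can fail for the cost \eqref{eq:J} itself. There are SVIR models for which \eqref{eq:J}, with $g\cdot y=I$, has no minimizer under \eqref{eq:box}, for all $\alpha$ in an open interval (Theorem~\ref{thm:non}).
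\end{enumerate}

\subsection{The State Model}

Let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain, let $0<\amax<\infty$, and put $\I=(0,\amax)$ and $\delta=\partial_t+\partial_a$. As in \cite{AS}, the state $y=(y_1,\dots,y_n)$ solves
\begin{equation}\label{eq:state}
\begin{gathered}
\delta y+L(a,x)y+\Lambda(y)y+uKy=\sigma(a)\Delta y,\\
y(t=0)=y_0,\qquad y(a=0)=\int_\I\beta(b,x)y(t,b,x)\,db,\qquad \partial_\nu y|_{\partial\Omega}=0 .
\end{gathered}
\end{equation}
Here $K$ is a constant matrix, $\sigma$ is diagonal, and
\[
\Lambda(y)^{hi}(a,x)=\sum_j\int_\I\int_\Omega k^{hij}(a,b,x,\xi)\,y_j(b,\xi)\,d\xi\,db .
\]
The principal example, also taken from \cite{AS}, is
\begin{equation}\tag{SVIR}\label{eq:svir}
\begin{aligned}
\delta S-\sigma_S\Delta S&=cV-(u+\mu+\Lambda(I))S,\\
\delta V-\sigma_V\Delta V&=uS-(\mu+c+\phi_1\Lambda(I))V,\\
\delta I-\sigma_I\Delta I&=\Lambda(I)(S+\phi_1V+\phi_2R)-(\mu+\mu_I+\gamma)I,\\
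\delta R-\sigma_R\Delta R&=\gamma I-(\mu+\phi_2\Lambda(I))R,
\end{aligned}
\end{equation}
with $\Lambda(I)=\iint\lambda(a,b,x,\xi)I(b,\xi)\,d\xi\,db$. Newborns enter $S$ at the rate $\int_\I\tilde\beta\,(S+V+I+R)\,db$. The coefficients are nonnegative. They describe waning of the vaccine ($c$), natural and disease-induced death ($\mu,\mu_I$), recovery ($\gamma$), and residual susceptibility ($\phi_1,\phi_2$).

\subsection{Related Works}

The solution of age-structured diffusion equations along characteristics is classical; see \cite{Walker,Webb}. The work closest to ours is \cite{AS}, whose Remark~3.2 explains why bilinear $L^2$ controls are not covered there. The same authors have since published an analysis of SVIR models that includes existence of optimal controls \cite{ASj}. Only its abstract was available to us, so all comparisons refer to \cite{AS}, and we claim no priority for the special case of \eqref{eq:svir} with the controls \eqref{eq:classes}.

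Yu, Wang and Liang \cite{YWL} treat fully distributed bilinear controls in a related model. Their existence theory rests on a compactness theorem \cite[Thm.~5.4]{YWL} that assumes a uniform time-translation estimate for the states. Wang \cite{Wang} obtains compactness in a size-structured harvesting problem by bounding the variation of the control in the size variable. For scalar controls that depend only on time, the passage from weak convergence of controls to strong convergence of states goes back to Ball, Marsden and Slemrod \cite{BMS}; see also \cite{ED}. Section~3 extends this mechanism by using it on each cohort. For harvesting costs with a special structure, existence can be proved under \eqref{eq:box} alone \cite{Anita}. We know of no earlier necessary and sufficient condition on the control set, and of no earlier nonexistence result for \eqref{eq:svir}.

Several of our tools are borrowed. The global bound adapts the $L^2$ estimate for reaction-diffusion systems with control of mass \cite{Pierre}. The necessity proof uses Simons' inequality \cite{Simons} as it is used in proofs of James' compactness theorem \cite{COR}. The counterexample follows the oscillation principle of Bolza and Young \cite{Young}. It also uses homogenization by large diffusion \cite{CHS} and the tuning of a parameter until two strategies have equal cost, as in \cite{Pighin}.

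\subsection{Organization of the Paper}

Section~2 solves the state equation. Section~3 introduces cohort compactness and proves existence of optimal controls. Section~4 proves the converse, and Section~5 contains the counterexample.

\subsection{Notation}

We put $Q=(0,T)\times\I$, $H=L^2(\Omega)^n$, $H^1=H^1(\Omega)^n$, $\HH=L^2(\I;H)$ and
\[
X=C([0,T];\HH)\cap L^2(Q;H^1).
\]
The control space $\UU$ consists of all $u\in L^2(G)$ with
\[
\|u\|_\UU^2=\int_0^T\|u(t)\|_\infty^2\,dt<\infty ,
\]
where $\|\cdot\|_\infty$ is the norm of $L^\infty(\I\times\Omega)$. For controls, \emph{bounded} refers to $\UU$, whereas weak convergence and weak closedness refer to $L^2(G)$. A bounded, weakly closed set of controls is therefore weakly sequentially compact.

The cohort with birth date $s\in(-\amax,T)$ is present during $\TT_s=(s^+,\min\{T,s+\amax\})$. The restriction of a function $f$ to this cohort is $f^s(t)=f(t,t-s)$. By Fubini's theorem, $\int_Qf=\int_{-\amax}^T\int_{\TT_s}f^s\,dt\,ds$. The space
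\[
W_s=\{w\in L^2(\TT_s;H^1):\ \partial_tw\in L^2(\TT_s;(H^1)')\}
\]
embeds continuously into $C(\overline{\TT_s};H)$ and, by the Aubin--Lions lemma, compactly into $L^2(\TT_s;H)$. The symbol $\lesssim$ hides a constant.

\section{Well-Posedness of the State Equation}

We first collect the linear estimates and then turn to the nonlinear system. The following assumption is in force throughout.

\begin{Assump}\label{as:basic}
\leavevmode
\begin{enumerate}
\item $L,\beta\in L^\infty(\I\times\Omega)^{n\times n}$, $K\in\R^{n\times n}$ and $y_0\in\HH$.
\item $\sigma$ is continuous and diagonal, with $0<\sigma_-\le\sigma_i(a)\le\sigma_+$.
\item $k$ is measurable, and $\|k(a,\cdot,x,\cdot)\|_{L^2(\I\times\Omega)}$ is essentially bounded in $(a,x)$. In particular, $\|\Lambda(y)\|_\infty\lesssim\|y\|_\HH$.
\end{enumerate}
\end{Assump}

\subsection{The Linear Equation}

For $f\in L^2(Q;H)$, $z_0\in\HH$ and $B\in L^2(0,T;H)$, consider
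\begin{equation}\label{eq:lin}
\delta z-\sigma\Delta z=f,\qquad z(t=0)=z_0,\qquad z(a=0)=B,\qquad\partial_\nu z=0 .
\end{equation}
On almost every cohort this is a heat equation with initial value $z_0(-s)$ or $B(s)$. It has a unique solution $z^s\in W_s$ \cite[Ch.~XVIII]{DL}. The usual energy estimate is uniform in $s$ and gives
\begin{equation}\label{eq:linest}
\int_{-\amax}^T\Big(\sup_{\TT_s}\|z^s\|_H^2+\|z^s\|_{W_s}^2\Big)ds\lesssim\|z_0\|_\HH^2+\|B\|_{L^2(0,T;H)}^2+\|f\|_{L^2(Q;H)}^2 .
\end{equation}
Dominated convergence in $s$ and continuity of translations show that $z\in X$, as in \cite[Thm.~2.6]{AS}.

We call a symmetric positive definite matrix $\Theta$ a \emph{weight} if there is $c_\Theta>0$ such that $\Theta\sigma(a)\zeta\cdot\zeta\ge c_\Theta|\zeta|^2$ for all $a$ and all $\zeta\in\R^n$. The identity is a weight. Test each cohort equation with $\Theta z^s$, integrate in $s$, and discard the outflow at $a=\amax$. This yields
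\begin{equation}\label{eq:energy}
(\Theta z(t),z(t))_\HH+2c_\Theta\int_0^t\|\nabla z\|_{L^2(\I\times\Omega)}^2\le(\Theta z_0,z_0)_\HH+\int_0^t(\Theta B,B)_H+2\int_0^t(f,\Theta z)_\HH .
\end{equation}

\subsection{The Nonlinear Equation}

Let $u\in\UU$. A solution of \eqref{eq:state} is a function $y\in C([0,T];\HH)$ that solves \eqref{eq:lin} with
\begin{equation}\label{eq:data}
f=-(L+\Lambda(y)+uK)y,\qquad z_0=y_0,\qquad B=\int_\I\beta y\,db .
\end{equation}
A matrix is \emph{compartmental} if its off-diagonal entries are nonpositive and its column sums are nonnegative.

\begin{Assump}[Compartmental model]\label{as:comp}
The entries of $y_0$ and $\beta$ are nonnegative. The matrices $L$, $K$ and $(k^{hij})_{h,i}$, $j=1,\dots,n$, are compartmental almost everywhere.
\end{Assump}

This says that transitions do not create individuals. It holds for \eqref{eq:svir} with nonnegative initial data.

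\begin{Thm}\label{thm:state}
Let $\U$ be a bounded set of controls. Suppose that $T$ is sufficiently small, depending on the data and the bound for $\U$. Alternatively, let $T$ be arbitrary, let Assumption~\ref{as:comp} hold, and let all $u\in\U$ be nonnegative. Then
\begin{equation}\tag{B}\label{eq:B}
\text{each $u\in\U$ has a unique state $y(u)$ on $[0,T]$, and}\quad\sup_{u\in\U}\|y(u)\|_{C([0,T];\HH)}<\infty .
\end{equation}
In the second case, $y(u)\ge0$.
\end{Thm}

\begin{proof}
\emph{Local solutions.} By \eqref{eq:energy},
\[
\|z\|_{C([0,\tau];\HH)}\le\|z_0\|_\HH+\|B\|_{L^2(0,\tau;H)}+2\|f\|_{L^1(0,\tau;\HH)} .
\]
Consider the map $y\mapsto z$ defined by \eqref{eq:lin} and \eqref{eq:data} on the ball of radius $r=\|y_0\|_\HH+1$ in $C([0,\tau];\HH)$, where $\tau\le1$. Its value at $0$ has norm at most $\|y_0\|_\HH$, and its Lipschitz constant is $\lesssim\sqrt\tau\,(1+r+\|u\|_\UU)$. For small $\tau$ it is a contraction of the ball. This proves the first case. It also gives uniqueness, and continuation for as long as $\|y(t)\|_\HH$ stays bounded.

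\emph{Positivity.} We now treat the second case. The local theory applies equally with $\Lambda(y^+)$ in place of $\Lambda(y)$. Let $y=y^+-y^-$ solve this modified equation. The matrix $A=L+\Lambda(y^+)+uK$ is compartmental, so $Ay^+\cdot y^-\le0$. Moreover, $B^-\le\int_\I\beta y^-\,db$. Testing each cohort equation with $-y^-$ and integrating in $s$ gives
\[
\|y^-(t)\|_\HH^2\lesssim\int_0^t(1+\|y\|_\HH+\|u\|_\infty)\|y^-\|_\HH^2 .
\]
Hence $y\ge0$, and $y$ solves \eqref{eq:state}.

\emph{A global bound.} On a fixed cohort put $w=\sum_iy_i^s$ and $\tilde w=\sum_i\sigma_iy_i^s$, so that $\sigma_-w\le\tilde w\le\sigma_+w$. The column sums of $A$ are nonnegative, so $\partial_tw-\Delta\tilde w\le0$. We integrate this from $s^+$ to $t$, test with $\tilde w(t)\ge0$, and integrate over $t\in(s^+,t_1)$. With norms in $L^2(\Omega)$, the result is
\[
\int_{s^+}^{t_1}(w,\tilde w)+\frac12\Big\|\nabla\int_{s^+}^{t_1}\tilde w\Big\|^2\le\Big(w(s^+),\int_{s^+}^{t_1}\tilde w\Big).
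\]
By the Cauchy--Schwarz inequality,
\[
\int_{s^+}^{t_1}\|w\|^2\le(\sigma_+/\sigma_-)^2\,(t_1-s^+)\,\|w(s^+)\|^2 .
\]
Choose $t_1=\min\{t,s+\amax\}$ and integrate over $s<t$. For $E(t)=\int_0^t\|y\|_\HH^2$ we have $\|B(s)\|_H^2\lesssim E'(s)$, and therefore
\[
E(t)\lesssim t\|y_0\|_\HH^2+\int_0^t(t-s)E'(s)\,ds=t\|y_0\|_\HH^2+\int_0^tE(s)\,ds .
\]
Gronwall's lemma bounds $E$ on the interval of existence, independently of $u$. Finally, \eqref{eq:energy} gives
\[
\|y(t)\|_\HH^2\le\|y_0\|_\HH^2\exp\Big(C\int_0^t(1+\|y\|_\HH+\|u\|_\infty)\Big),
\]
and the right-hand side is bounded uniformly for $u\in\U$.
\end{proof}

\section{Existence of an Optimal Control}

For $\psi\in C(\overline\Omega)$ define
\[
(P_\psi u)(t,a)=\int_0^{\min\{t,a\}}\int_\Omega u(t-r,a-r,x)\,\psi(x)\,dx\,dr .
\]
This is the effort spent so far on the people who have age $a$ at time $t$, weighted in space by $\psi$. The operator $P_\psi$ is bounded from $L^2(G)$ to $L^2(Q)$ and from $\UU$ to $L^\infty(Q)$.

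\begin{Def}\label{def:cc}
A bounded set of controls $\U$ is \emph{cohort compact} if $P_\psi\U$ is relatively compact in $L^2(Q)$ for every $\psi\in C(\overline\Omega)$.
\end{Def}

The next lemma relates this property to weak convergence on individual cohorts.

\begin{Lem}\label{lem:cohort}
Let $(v_m)$ be bounded in $\UU$. If $P_\psi v_m\to0$ in $L^2(Q)$ for all $\psi$, then along a subsequence
\begin{equation}\label{eq:cw}
v_m^s\wto0\quad\text{in }L^2(\TT_s\times\Omega)\quad\text{for a.e. }s .
\end{equation}
Conversely, \eqref{eq:cw} implies $P_\psi v_m\to0$ in $L^2(Q)$ for all $\psi$.
\end{Lem}

\begin{proof}
For a.e.\ $s$ we have $|v_m^s(t,x)|\le\|v_m(t)\|_\infty$ a.e., so $(v_m^s)$ is bounded in $L^2$. Choose a diagonal subsequence with $(P_\psi v_m)^s\to0$ in $L^2(\TT_s)$ for a.e.\ $s$ and all $\psi$ in a countable dense set. Any weak limit point $w$ of $(v_m^s)$ then satisfies $\int_{s^+}^t\int_\Omega w\psi=0$ for all $t$ and all these $\psi$. Hence $w=0$. Conversely, \eqref{eq:cw} gives $P_\psi v_m\to0$ a.e., and these functions are uniformly bounded.
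\end{proof}

Suppose that $\U$ is bounded and satisfies \eqref{eq:B}. For $u_m,u\in\U$ we write, here and in Section~4,
\[
y_m=y(u_m),\qquad y=y(u),\qquad v_m=u_m-u,\qquad z_m=y_m-y .
\]
The left-hand side of \eqref{eq:linest} is bounded for $y$, $y_m$ and $z_m$, uniformly in $m$. The difference $z_m$ has initial value $0$ and births $\int_\I\beta z_m\,db$, and it solves
\begin{equation}\label{eq:diff}
\delta z_m-\sigma\Delta z_m=h_m-v_mKy,\qquad h_m=-(L+\Lambda(y)+u_mK)z_m-\Lambda(z_m)y_m .
\end{equation}
Note that
\begin{equation}\label{eq:h}
\|h_m(t)\|_\HH\lesssim(1+\|u_m(t)\|_\infty)\|z_m(t)\|_\HH .
\end{equation}

\begin{Lem}\label{lem:stab}
Let $\Theta$ be a weight. If
\[
r_m(t):=\int_0^t(v_mKy,\Theta z_m)_\HH\to0\quad\text{for every }t\in[0,T],
\]
then $z_m\to0$ in $X$.
\end{Lem}

\begin{proof}
We have $|r_m(t)-r_m(t')|\lesssim|t-t'|^{1/2}$ uniformly in $m$, so $r_m\to0$ uniformly. By \eqref{eq:energy} and \eqref{eq:h},
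\[
\|z_m(t)\|_\HH^2+\int_0^t\|\nabla z_m\|_{L^2(\I\times\Omega)}^2\lesssim\sup_{[0,T]}|r_m|+\int_0^t(1+\|u_m\|_\infty)\|z_m\|_\HH^2 .
\]
The claim follows from Gronwall's lemma.
\end{proof}

\begin{Thm}\label{thm:exist}
Let $\U\ne\emptyset$ be bounded, weakly closed and cohort compact, and assume \eqref{eq:B}.
\begin{enumerate}
\item If $u_m\wto u$ in $\U$, then $y(u_m)\to y(u)$ in $X$.
\item Let $\Phi:\U\times X\to\R\cup\{\infty\}$ be sequentially lower semicontinuous for weak convergence in $\U$ and strong convergence in $X$. Then $\Phi(u,y(u))$ attains its minimum on $\U$. In particular, this holds for $J$, for all $g$ and all $\alpha\ge0$.
\end{enumerate}
\end{Thm}

\begin{proof}
Since $P_\psi v_m\wto0$ and $P_\psi\U$ is relatively compact, $P_\psi v_m\to0$. It suffices to prove the first claim for a subsequence of any given subsequence. By Lemma~\ref{lem:cohort} we may therefore assume \eqref{eq:cw}.

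Fix $t$ and put $F_m=\one_{(0,t)}v_mKy$. For a.e.\ $s$,
\begin{equation}\label{eq:dom}
\|F_m^s\|_{L^2(\TT_s;H)}\lesssim\sup_{\TT_s}\|y^s\|_H .
\end{equation}
Testing $F_m^s$ with bounded functions and using \eqref{eq:cw}, we see that $F_m^s\wto0$ in $L^2(\TT_s;H)$. The unit ball of $W_s$ is relatively compact in this space. Hence
\[
\eps_m(s):=\sup_{\|w\|_{W_s}\le1}\Big|\int_{\TT_s}(F_m^s,w)_H\,\Big|\to0\quad\text{for a.e. }s .
\]
The function $\eps_m$ is measurable, because the supremum can be computed from the normalized restrictions of a countable dense subset of $C^1([0,T];H^1)$. By \eqref{eq:dom} and \eqref{eq:linest}, the $\eps_m$ have a common majorant in $L^2(-\amax,T)$. With $\Theta$ the identity, we obtain
\[
|r_m(t)|\le\|\eps_m\|_{L^2}\Big(\int_{-\amax}^T\|z_m^s\|_{W_s}^2\,ds\Big)^{1/2}\to0 .
\]
Lemma~\ref{lem:stab} gives the first claim. The second follows by applying the first to a weakly convergent minimizing sequence.
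\end{proof}

\begin{Rem}\label{rem:strong}
Since $\Phi$ may be infinite, the theorem covers constraints that are closed for these convergences, provided they are feasible. Examples are a vaccine stock $\int_GuS\le C$ and a capacity $\iint I(t)\,dx\,da\le C$ for all $t$.

A bounded sequence that converges in the norm of $L^2(G)$ forms, together with its limit, a weakly closed cohort compact set. Hence $u\mapsto y(u)$ is norm continuous from $L^2(G)$ to $X$ on every bounded set that satisfies \eqref{eq:B}.
\end{Rem}

To verify cohort compactness, it is enough to control one direction that crosses the cohorts.

\begin{Lem}\label{lem:trans}
Let $\U$ be bounded, and extend its elements by zero to $\R^2\times\Omega$. Suppose that, for some $e\in\R^2$ not parallel to $(1,1)$,
\[
\sup_{u\in\U}\|u(\cdot+he,\cdot)-u\|_{L^1(\R^2\times\Omega)}\to0\quad\text{as }h\to0 .
\]
Then $\U$ is cohort compact.
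\end{Lem}

\begin{proof}
The functions $p_u(t,a)=\int_0^T\int_\Omega u(t-r,a-r,x)\psi(x)\,dx\,dr$ on $\R^2$ are uniformly bounded, have a common bounded support, and equal $P_\psi u$ on $Q$. They are equicontinuous in $L^1$ under translations in the direction $e$. Moreover,
\[
\|p_u(\cdot+h(1,1))-p_u\|_{L^1}\le2|h|\,\|u\|_{L^1}\max|\psi| .
\]
The two directions span $\R^2$. By the Kolmogorov--Riesz theorem, $\{p_u\}$ is relatively compact in $L^1$, and hence in $L^2$.
\end{proof}

\begin{Cor}\label{cor:AS}
Minimize $J$ over the controls \eqref{eq:classes} with $u_{ij}\in L^2(0,T)$ and $0\le u_{ij}\le\bar u$. The control cost may be that of \eqref{eq:J} or, as in \cite{AS}, $\frac\alpha2\sum_{i,j}\|u_{ij}\|_{L^2}^2$. A minimizer exists in each of the following cases.
\begin{enumerate}
\item $\bar u<\infty$, $\alpha\ge0$, and \eqref{eq:B} holds. This includes all $T$ under Assumption~\ref{as:comp}.
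\item $\bar u=\infty$, $\alpha>0$, and Assumption~\ref{as:comp} holds.
\end{enumerate}
\end{Cor}

\begin{proof}
In the second case, restrict to the controls whose control cost is at most $J(0,y(0))$. In both cases the admissible set is then bounded, convex and closed, and \eqref{eq:B} holds. A control has at most $N+1$ jumps in age, so a translation by $h$ in age changes it by $\lesssim N|h|\,\|u\|_\UU$ in $L^1$. Apply Lemma~\ref{lem:trans} and Theorem~\ref{thm:exist}.
\end{proof}

Condition \eqref{eq:B} is also used in the proof of \cite[Thm.~3.1]{AS}, so the first case needs no hypothesis beyond those used there.

\begin{Example}\label{ex}
In each of the following classes we impose \eqref{eq:box} with $0<\bar u<\infty$.
\begin{enumerate}
\item Let $u=\sum_{j=1}^Nw_j(t,x)\one_{[a_{j-1},a_j]}(a)$, where both the $w_j$ and the thresholds $0\le a_0\le\dots\le a_N\le\amax$ are free. This set is cohort compact, by Lemma~\ref{lem:trans} with $e=(0,1)$. It is weakly closed, since along a subsequence the thresholds converge and the $w_j$ converge weakly.
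\item Exchanging $t$ and $a$ gives the same conclusion for policies that are revised at most $N$ times and depend arbitrarily on age and space.
\item Let $u=w(a-\theta t,x)$ with $\theta\in\R$ fixed, so that an eligibility profile moves through the ages at speed $\theta$. For $\theta\ne1$, Lemma~\ref{lem:trans} applies with $e=(1,\theta)$. For $\theta=1$ the set contains $u_m=\frac{\bar u}2(1+\sin m(t-a))$, and $P_1u_m=|\Omega|\min\{t,a\}u_m$ has no convergent subsequence. Thus the set is cohort compact exactly when $\theta\neq1$. In particular, the full set \eqref{eq:box} is not cohort compact.
\end{enumerate}
\end{Example}

\section{Necessity of Cohort Compactness}

Weak convergence of the states would already suffice for convex costs. One might therefore expect a weaker condition than cohort compactness to be enough for them. We show that, for compartmental models, weak convergence to the correct state forces strong convergence. The proof uses a weight adapted to $K$.

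\begin{Lem}\label{lem:matrix}
If $K$ is compartmental, there are a weight $\Theta$ and a matrix $\Theta'$ with $\Theta K=K^{\mathsf T}\Theta'$.
\end{Lem}

\begin{proof}
The matrix $-K^{\mathsf T}$ generates a finite Markov chain, possibly with killing. List the transient states first. The decomposition into recurrent classes \cite[Ch.~3]{Norris} gives
\[
K=\begin{pmatrix}K_{11}&0\\K_{21}&K_{22}\end{pmatrix},
\]
where either group of states may be empty. Here $K_{11}$ is invertible and $K_{22}$ is block diagonal. Each block of $K_{22}$ has zero column sums, and its kernel is spanned by a strictly positive vector. Concatenate these vectors to a vector $\pi$ and let $D=\operatorname{diag}(1/\pi_i)$. If $\xi\in\ker K_{22}$, then $D\xi$ is constant on each block. Hence $D\xi$ is orthogonal to the range of $K_{22}$.

Put $F=K_{21}K_{11}^{-1}$. For $z=(z_1,z_2)$ let $\zeta(z)=z_2-Fz_1$, and define $\Theta$ by
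\[
\Theta z\cdot z'=z_1\cdot z_1'+\eps\,D\zeta(z)\cdot\zeta(z') .
\]
Write $\sigma=\operatorname{diag}(\sigma^{(1)},\sigma^{(2)})$ accordingly. Then $\zeta(\sigma z)=\sigma^{(2)}\zeta(z)+(\sigma^{(2)}F-F\sigma^{(1)})z_1$. Since $D$ and $\sigma^{(2)}$ are diagonal,
\[
\Theta\sigma z\cdot z\ge\sigma_-|z_1|^2+\eps c_1|\zeta(z)|^2-\eps c_2|z_1||\zeta(z)|
\]
with $c_1,c_2>0$ independent of $a$ and $\eps$. So $\Theta$ is a weight for small $\eps>0$.

For every $w$ we have $\zeta(Kw)=K_{22}w_2$. For $z'\in\ker K$ we have $z_1'=0$ and $\zeta(z')\in\ker K_{22}$. Therefore $\Theta Kw\cdot z'=0$. The range of $\Theta K$ thus lies in $(\ker K)^\perp$, which is the range of $K^{\mathsf T}$.
\end{proof}

We also need the following published result.

\begin{Lem}[Simons' inequality \cite{Simons}]\label{lem:simons}
Let $(f_j)$ be a uniformly bounded sequence of real functions on a nonempty set $E$. Suppose that $\sum_{j=1}^\infty\theta_jf_j$ attains its supremum on $E$ whenever $\theta_j\ge0$ and $\sum_j\theta_j=1$. Then
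\[
\sup_E\,\limsup_{j\to\infty}f_j\ \ge\ \inf\Big\{\sup_Ef:\ f\text{ is a finite convex combination of the }f_j\Big\}.
\]
\end{Lem}

We can now state the main result.

\begin{Thm}\label{thm:main}
Let Assumption~\ref{as:comp} hold, and fix $T>0$, $g\in\R^n$ and $\alpha\ge0$. Let $\U\neq\emptyset$ be a bounded, weakly closed set of nonnegative controls. Consider the following statements.
\begin{enumerate}
\item[(a)] $\U$ is cohort compact.
\item[(b)] If $u_m\wto u$ in $\U$, then $y(u_m)\to y(u)$ in $X$.
\item[(c)] If $u_m\wto u$ in $\U$, then $y(u_m)\wto y(u)$ in $L^2(G)^n$.
\item[(d)] For all $y_d\in L^2(G)^n$, $u_d\in L^2(G)$ and every compact linear operator $C$ on $L^2(G)$, acting componentwise, the functional
\[
J(u,y(u))+\tfrac12\|C(y(u)-y_d)\|_{L^2}^2+\tfrac12\|C(u-u_d)\|_{L^2}^2
\]
attains its minimum on $\U$.
\end{enumerate}
Then (b), (c) and (d) are equivalent, and they follow from (a). If the control acts everywhere, meaning that $Ky(u)\ne0$ a.e.\ in $G$ for all $u\in\U$, then all four statements are equivalent.
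\end{Thm}

\begin{proof}
Theorem~\ref{thm:state} gives \eqref{eq:B}, and Theorem~\ref{thm:exist} gives (a)$\Rightarrow$(b). The implication (b)$\Rightarrow$(c) is clear. The cost in (d) is convex and continuous in the pair $(u,y)$, so the direct method gives (c)$\Rightarrow$(d).

\emph{(c)$\Rightarrow$(b).} Let $v_m\wto0$ and $z_m\wto0$ in $L^2$. For $\psi\in C_c^\infty(\I\times\Omega)^n$, the function $t\mapsto(z_m(t),\psi)_\HH$ has the derivative
\[
\int_\I\langle\delta z_m,\psi\rangle\,da+(z_m,\partial_a\psi)_\HH .
\]
These functions are bounded in $H^1(0,T)$ and tend to zero weakly, hence uniformly. By \eqref{eq:B}, it follows that $z_m(t)\wto0$ in $\HH$ for every $t$. Consequently $\Lambda(z_m)\to0$ a.e.\ and boundedly, and so $\Lambda(z_m)y_m\to0$ in $L^1(G)^n$.

Now rewrite \eqref{eq:diff} as
\[
v_mKz_m=-\delta z_m+\sigma\Delta z_m-(L+\Lambda(y)+uK)z_m-\Lambda(z_m)y_m-v_mKy .
\]
Every term on the right tends to zero in the sense of distributions on $G$. The left-hand side is bounded in $L^2(G)^n$. Hence $v_mKz_m\wto0$ in $L^2(G)^n$. With the weight of Lemma~\ref{lem:matrix},
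\[
r_m(t)=\int_0^t(v_m\Theta Ky,z_m)_\HH=\int_0^t(\Theta'y,v_mKz_m)_\HH\to0 .
\]
Lemma~\ref{lem:stab} gives (b).

\emph{(d)$\Rightarrow$(c).} Write $p(u)=(u,y(u))\in L^2(G)^{n+1}$. If (c) fails, there are $u_m\in\U$ with $p(u_m)\wto p_d=(u_d,y_d)$, where $u_d\in\U$ and $y_d\ne y(u_d)$. By the norm continuity noted in Remark~\ref{rem:strong},
\[
d_0:=\inf_{u\in\U}\|p(u)-p_d\|>0 .
\]
Let $J_+=\sup_\U J(p(u))<\infty$, and choose $q$ with $qd_0^2>2J_+$. Let $\Pi_j$ be the projection onto the first $j$ elements of an orthonormal basis of $L^2(G)$. The functions
\[
f_j(u)=-J(p(u))-\tfrac q2\|\Pi_j(p(u)-p_d)\|^2
\]
are uniformly bounded on $\U$, and $\lim_jf_j\le-qd_0^2/2<-J_+$ everywhere on $\U$. On the other hand, $\Pi_j(p(u_m)-p_d)\to0$ for each fixed $j$. Thus every finite convex combination of the $f_j$ has supremum at least $-J_+$.

By Lemma~\ref{lem:simons}, some combination $\sum_j\theta_jf_j$ does not attain its supremum. Its negative is the functional in (d) for the compact operator $C=(q\sum_j\theta_j\Pi_j)^{1/2}$. So (d) fails.

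\emph{(b)$\Rightarrow$(a), if the control acts everywhere.} Take any sequence in $\U$ and pass to a subsequence with $u_m\wto u$. By (b) and \eqref{eq:h}, $z_m\to0$ and $h_m\to0$ in $L^2(G)^n$. Along a further subsequence, $z_m^s\to0$ and $h_m^s\to0$ in $L^2(\TT_s;H)$ for a.e.\ $s$. For such $s$, equation \eqref{eq:diff} shows that
\[
v_m^sKy^s=h_m^s-\partial_tz_m^s+\sigma\Delta z_m^s\to0
\]
in the sense of distributions on $\TT_s\times\Omega$. Every weak limit point $w$ of the bounded sequence $(v_m^s)$ therefore satisfies $wKy^s=0$. Since $Ky^s\ne0$ a.e., we get $w=0$. This proves \eqref{eq:cw}, and Lemma~\ref{lem:cohort} gives $P_\psi u_m\to P_\psi u$ for all $\psi$.
\end{proof}

\begin{Cor}
In \eqref{eq:svir} with nonnegative data, let $S(t=0)>0$ a.e., and let $\tilde\beta>0$ a.e.\ on $(b_1,b_2)\times\Omega$ for some $0\le b_1<b_2\le\amax$. Then (a)--(d) are equivalent for every $\U$ as in Theorem~\ref{thm:main}.
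\end{Cor}

\begin{proof}
Here $Ky=(S,-S,0,0)$, so we must show that $S>0$ a.e. On each cohort,
\[
\partial_tS^s-\sigma_S\Delta S^s\ge-(C+\|u(t)\|_\infty)S^s .
\]
By comparison with the Neumann heat flow, $S^s>0$ a.e.\ whenever its initial value is positive a.e. This covers almost all $s<0$. Suppose that it covers almost all $s<\tau$, where $\tau\ge0$. At a time $t\in(\tau,\tau+b_2)$, the ages in $(\max\{b_1,t-\tau\},b_2)$ belong to these cohorts. The births at almost every such time are therefore positive a.e. Induction completes the proof.
\end{proof}

\section{Nonexistence for Fully Distributed Controls}

Theorem~\ref{thm:main} concerns a family of costs. A particular cost may have a minimizer on a set that is not cohort compact, as the case $g=0$ shows. We now prove that existence can fail for the standard cost
\begin{equation}\label{eq:JI}
J=\frac12\int_GI^2+\frac\alpha2\int_Gu^2 .
\end{equation}
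In our example the vaccine wanes quickly, so that a cohort should be either protected strongly or largely left alone. The best policy uses both options. The contact kernel then rewards interlacing them more and more finely. We first isolate this last mechanism.

Let $\rho(r)=\sum_{l\in\mathbb Z}2^{-|l|}e^{2\pi\mathrm ilr}$. This Poisson kernel is smooth, positive and $1$-periodic, has mean $1$, and has no vanishing Fourier coefficient. Put $\MM=\{\omega\in L^2(0,T):0\le\omega\le T\}$.

\begin{Lem}\label{lem:mix}
Let $\VV$ be a separable metric space. Let $\ell:\VV\to\R$, $v\mapsto\omega_v\in\MM$ and $\Psi:\MM\to\R$ be bounded and continuous, and let $\Psi-c_0\|\cdot\|_{L^2}^2$ be convex for some $c_0>0$. Suppose that there are $v^0,v^1\in\VV$ with
\begin{equation}\label{eq:gap}
\frac{\ell(v^0)+\ell(v^1)}2+\Psi\Big(\frac{\omega_{v^0}+\omega_{v^1}}2\Big)<\inf_{v\in\VV}\big(\ell(v)+\Psi(\omega_v)\big).
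\end{equation}
Then the functional
\[
\mathcal J=\int_0^1\big(\ell(v_r)+\Psi(\tilde\omega_r)\big)\,dr,\qquad\tilde\omega_r=\int_0^1\rho(r-r')\,\omega_{v_{r'}}\,dr',
\]
has no minimizer among the measurable families $(v_r)_{0<r<1}$ in $\VV$.
\end{Lem}

\begin{proof}
Given a family, put $\bar\omega=\int_0^1\omega_{v_r}\,dr$. Replacing $v_r$ by $v_{mr\bmod1}$, $m\in\mathbb N$, preserves the integral of $\ell$. It turns $\tilde\omega_r$ into
\[
\int_0^1\frac1m\sum_{j=0}^{m-1}\rho\Big(r-\frac{j+r'}m\Big)\omega_{v_{r'}}\,dr',
\]
which tends to $\bar\omega$ as $m\to\infty$. Hence every family satisfies
\begin{equation}\label{eq:relax}
\inf\mathcal J\le\int_0^1\ell(v_r)\,dr+\Psi(\bar\omega).
\end{equation}
By Jensen's inequality,
\[
\int_0^1\Psi(\tilde\omega_r)\,dr\ge\Psi(\bar\omega)+c_0\int_0^1\|\tilde\omega_r-\bar\omega\|_{L^2}^2\,dr .
\]
A minimizer must therefore have $\tilde\omega_r=\bar\omega$ for a.e.\ $r$. Comparing Fourier coefficients in $r$ gives $\omega_{v_r}=\bar\omega=\tilde\omega_r$ a.e. Its cost is then at least the right-hand side of \eqref{eq:gap}. This contradicts \eqref{eq:relax} for the family that equals $v^0$ on $(0,\frac12)$ and $v^1$ on $(\frac12,1)$.
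\end{proof}

\begin{Thm}\label{thm:non}
Fix $\Omega$, constants $\sigma_S,\sigma_V,\sigma_I,\sigma_R>0$, and $\phi_2\in(0,1]$. There exist positive numbers $T,\amax,c,\bar u,\eta_0$, a smooth kernel $\lambda(a,b)\ge0$, a nonnegative step function $y_0(a)$, and a nonempty open interval $\mathcal A\subset(0,\infty)$ with the following property. For all $\alpha\in\mathcal A$, all constants $\mu,\mu_I,\gamma,\phi_1\in[0,\eta_0]$ and every bounded birth rate $\tilde\beta\ge0$, the cost \eqref{eq:JI} has no minimizer subject to \eqref{eq:svir} and \eqref{eq:box}. The same holds if the controls are required to be independent of $x$.
\end{Thm}

\begin{proof}
Until Step 5 we assume that the smallest diffusion coefficient $\sigma_-$ is sufficiently large. We write $\eta=\max\{\mu,\mu_I,\gamma,\phi_1\}$ and assume $\eta\le1$. Norms over $\Omega$ are taken with respect to $dx/|\Omega|$, and $\|\cdot\|$ is the resulting norm of $L^2((0,T)\times\Omega)$.

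\emph{Step 1: The data.} Let
\[
\kappa=1000,\qquad c=\kappa,\qquad\bar u=\kappa^2,\qquad T=\kappa^3,\qquad\eps=T^{-2},\qquad\amax=3T+6 .
\]
The initial population consists of three groups, and $y_0$ vanishes otherwise:
\begin{center}
\begin{tabular}{c|c|c|c}
Group & Initial ages & Initial state & Age range up to time $T$\\\hline
0 & $(3T+5,3T+6)$ & $I=1$ & $\I_0=[3T+5,3T+6]$\\
1 & $(T+1,T+2)$ & $S=1$ & $\I_1=[T+1,2T+2]$\\
2 & $(2T+3,2T+4)$ & $R=1$ & $\I_2=[2T+3,3T+4]$
\end{tabular}
\end{center}
Choose smooth functions $\chi_j\ge0$ that equal $1$ on $\I_j$ and vanish at distance at least $\frac12$ from $\I_j$. Set
\[
\lambda(a,b)=\frac1{|\Omega|}\Big(\kappa\,\chi_1(a)\chi_0(b)+\frac\eps{\phi_2}\,\chi_2(a)\chi_1(b)\,\rho(a-b)\Big).
\]
Thus group 0 infects group 1, and group 1 infects group 2.

\emph{Step 2: Reduction to Lemma~\ref{lem:mix}.} Newborns have age at most $T$ and are never infected. Initially empty cohorts remain empty. In groups 0 and 2 we have $S=V=0$. Hence the control affects $I$ only through its values on group 1, and for $\alpha>0$ a minimizer would vanish elsewhere. We consider only such controls.

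Group 0 leaves the age interval by time $1$. It exerts on group 1 the force of infection
\[
f(t)=\kappa(1-t)^+e^{-(\mu+\mu_I+\gamma)t}.
\]
Let $\VV=\{v\in L^2((0,T)\times\Omega):0\le v\le\bar u\}$. For the last assertion of the theorem, use only the $x$-independent elements of this set. The cohort with initial age $T+1+r$ receives the control $v_r(t,x)=u(t,T+1+r+t,x)$. Its state solves the linear parabolic system obtained from \eqref{eq:svir} by replacing $\delta$, $u$, $\Lambda(I)$ with $\partial_t$, $v_r$, $f$, with initial value $(1,0,0,0)$. This system depends on $r$ only through $v_r$.

For $v\in\VV$, let $I_v$ be the infected component of its solution and $i_v(t)$ the spatial mean of $I_v$. The total mass does not increase, so $0\le i_v\le1$. Define
\[
\ell(v)=\frac12\|I_v\|^2+\frac\alpha2\|v\|^2,\qquad\omega_v(t)=\int_0^ti_v .
\]
Both maps are bounded and continuous on $\VV$, by the parabolic energy estimate.

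Since $T$ is an integer, the cohort with initial age $2T+3+r$ has $\phi_2\Lambda(I)=\eps\,\partial_t\omega$, where $\omega=\tilde\omega_r$. Its state does not depend on $x$. In the variables $w_1=I+R$ and $w_2=e^{\eps\omega}R$, it solves
\begin{equation}\label{eq:witness}
w_1'=-\mu w_1-\mu_II,\qquad w_2'=\gamma e^{\eps\omega}I-\mu w_2,\qquad I=w_1-e^{-\eps\omega}w_2,
\end{equation}
with $w(0)=(1,1)$. This system makes sense for every $\omega\in\MM$. We use it to define $\Psi(\omega)=\frac12\int_0^TI^2$. Then $J/|\Omega|=\mathcal J+\text{const}$.

It remains to check the hypotheses on $\Psi$. For $\eta=0$ it equals
\[
\Psi_0(\omega)=\frac12\int_0^T(1-e^{-\eps\omega})^2\in[0,\tfrac12].
\]
The second derivative of $\frac12(1-e^{-\eps\xi})^2$ is $\eps^2e^{-\eps\xi}(2e^{-\eps\xi}-1)$. It is positive on $[0,T]$, because $\eps T<\log2$. In general, \eqref{eq:witness} has the form $w'=A(\omega(t))w$, where $A$ and its first two derivatives are $O(\eta)$ on $[0,T]$. Along a segment $\omega+\theta h$ in $\MM$, differentiation and Gronwall's lemma give, uniformly in $t$,
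\[
|w-(1,1)|\lesssim\eta,\qquad|\partial_\theta w|\lesssim\eta\|h\|_{L^2},\qquad|\partial_\theta^2w|\lesssim\eta\|h\|_{L^2}^2 .
\]
Inserting these bounds into the formula for $I$ yields
\begin{equation}\label{eq:C2}
\big|\partial_\theta^j(\Psi-\Psi_0)(\omega+\theta h)\big|\lesssim\eta\|h\|_{L^2}^j,\qquad j=0,1,2 .
\end{equation}
For small $\eta$, the functional $\Psi$ is therefore bounded and Lipschitz, and $\Psi-c_0\|\cdot\|_{L^2}^2$ is convex for a fixed $c_0>0$. Only \eqref{eq:gap} is left to prove.

\emph{Step 3: Estimates for one cohort.} In this step and the next, $\eta=0$. A cohort of group 1 then has $R=0$ and solves
\begin{gather*}
S_t-\sigma_S\Delta S=\kappa V-(v+f)S,\qquad V_t-\sigma_V\Delta V=vS-\kappa V,\\
I_t-\sigma_I\Delta I=fS .
\end{gather*}
The mean $i_v$ is nondecreasing, and it is constant for $t\ge1$. Let $Z(v)=1-i_v(1)$ be the fraction that escapes infection, and put $v^\sharp=\kappa^2\one_{(0,1)}(t)$. We claim that, for large $\sigma_-$ and all $v\in\VV$,
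\begin{equation}\label{eq:Z}
Z(v)\le\frac1T\ \text{ if }\|v\|\le\kappa,\qquad Z(v^\sharp)\ge\frac18,\qquad\|I_v-i_v\|\le1 .
\end{equation}

First let $v$ be independent of $x$. The ratio $q=S/(S+V)\in[0,1]$ satisfies
\[
q'=\kappa(1-q)-vq-fq(1-q),\qquad q(0)=1,\qquad Z(v)=\exp\Big(-\int_0^1fq\Big).
\]
Suppose that $\|v\|\le\kappa$, and put $p=\int_0^{1/2}q$. Integrating $q'\ge\kappa-2\kappa q-vq$ over $(0,\frac12)$ and using $q^2\le q$, we get
\[
0\ge\tfrac\kappa2-2\kappa p-\kappa\sqrt p .
\]
Thus $p\ge\frac1{16}$. Since $f\ge\kappa/2$ on $(0,\frac12)$, it follows that $Z(v)\le e^{-\kappa/32}<1/(2T)$. For $v^\sharp$, the inequality $q'\le\kappa-\kappa^2q$ gives $\kappa^2\int_0^1q\le\kappa+1$. Hence $Z(v^\sharp)\ge e^{-2}>\frac18$.

For general $v$, let $\bar v$ be its spatial mean, so that $\|\bar v\|\le\|v\|$. Let $\bar y$ be the spatially constant state for $\bar v$; its components lie in $[0,1]$. The difference $z$ of the two states has zero initial value and solves
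\[
z_t-\sigma\Delta z=A_vz-(v-\bar v)K\bar y ,
\]
where the matrix $A_v$ is bounded in terms of $\kappa$ alone. The last term is bounded and has spatial mean zero. By Poincar\'e's inequality, its scalar product with $z$ is at most
\[
C\|\nabla z\|_{L^2(\Omega)}\le\sigma_-\|\nabla z\|_{L^2(\Omega)}^2+C^2/(4\sigma_-).
\]
Gronwall's lemma gives $\sup_t\|z(t)\|_{L^2(\Omega)}^2\le C'/\sigma_-$, with $C'$ depending only on $\kappa$ and $\Omega$. This proves \eqref{eq:Z}.

Put $F(v)=\frac12\|I_v\|^2+\Psi_0(\omega_v)$. We have
\[
\|I_v\|^2=\int_0^Ti_v^2+\|I_v-i_v\|^2,\qquad(T-1)(1-Z)^2\le\int_0^Ti_v^2\le T(1-Z)^2 .
\]
Since $1-2Z\le(1-Z)^2\le1-Z$, it follows that
\begin{equation}\label{eq:F}
\frac T2-TZ(v)-1\le F(v)\le\frac T2-\frac T2Z(v)+1 .
\end{equation}

\emph{Step 4: The choice of $\alpha$.} Let $j_\alpha(v)=F(v)+\frac\alpha2\|v\|^2$, whose infimum is the right-hand side of \eqref{eq:gap}. Define
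\[
\VV_0=\{Z\le1/T\}\ni0,\qquad\VV_1=\{Z\ge2/T\}\ni v^\sharp,\qquad e_i(\alpha)=\inf_{\VV_i}j_\alpha .
\]
The functions $e_i$ are Lipschitz, since $\VV$ is bounded. Let $\alpha\ge\alpha_0:=8/\kappa^2$. If $v\notin\VV_0\cup\VV_1$, then $\|v\|>\kappa$ by \eqref{eq:Z}, and \eqref{eq:F} gives
\[
j_\alpha(v)\ge\tfrac T2-3+4\ge j_\alpha(0).
\]
Hence $\inf_\VV j_\alpha=\min\{e_0(\alpha),e_1(\alpha)\}$. Moreover, by \eqref{eq:Z} and \eqref{eq:F},
\begin{gather*}
e_1(\alpha_0)\le j_{\alpha_0}(v^\sharp)\le\tfrac T2-\tfrac T{16}+1+4\kappa^2<\tfrac T2-2\le e_0(\alpha_0),\\
e_1(2\kappa)\ge\kappa^3>\tfrac T2+1\ge e_0(2\kappa).
\end{gather*}
So there is $\alpha_*\in(\alpha_0,2\kappa)$ with $e_0(\alpha_*)=e_1(\alpha_*)=\inf_\VV j_{\alpha_*}$.

For any $v^0\in\VV_0$ and $v^1\in\VV_1$, the function $\omega_{v^0}-\omega_{v^1}$ is affine on $(1,T)$ with slope at least $1/T$. Its squared $L^2$ norm is thus at least $(T-1)^3/(12T^2)\ge1$. By the convexity property of $\Psi_0$, the left-hand side of \eqref{eq:gap} for $\alpha=\alpha_*$ is at most
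\[
\tfrac12\big(j_{\alpha_*}(v^0)+j_{\alpha_*}(v^1)\big)-\tfrac{c_0}4 .
\]
Choosing $v^i$ with $j_{\alpha_*}(v^i)<e_i(\alpha_*)+c_0/4$ proves \eqref{eq:gap}.

\emph{Step 5: Perturbation and scaling.} As $\eta\to0$ and $\alpha\to\alpha_*$, the maps $\ell$ and $v\mapsto\omega_v$ converge uniformly on $\VV$, by the energy estimate. By \eqref{eq:C2}, $\Psi\to\Psi_0$ uniformly on $\MM$. The strict inequality \eqref{eq:gap} therefore persists for $\eta\le\eta_0$ and for $\alpha$ in an open interval around $\alpha_*$. Lemma~\ref{lem:mix} now proves the theorem for large $\sigma_-$.

For arbitrary constant $\sigma$, carry out the construction for $\theta\sigma$ with $\theta$ large. Then pass to
\[
y(t/\theta,a/\theta,x),\qquad\theta^{-1}u(t/\theta,a/\theta,x).
\]
These solve \eqref{eq:svir} with diffusion $\sigma$, horizon $\theta T$, maximal age $\theta\amax$ and kernel $\theta^{-2}\lambda(a/\theta,b/\theta)$. The birth rate becomes $\theta^{-1}\tilde\beta(a/\theta,x)$, and $c,\mu,\mu_I,\gamma,\bar u$ are divided by $\theta$. If $\alpha$ is replaced by $\theta^2\alpha$, the cost is multiplied by $\theta^2$. Nonexistence is thus preserved.
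\end{proof}

\begin{Rem}
For these data, restrict \eqref{eq:box} to controls that are constant in age on each of $N$ equal age classes. Minimizers $u_N$ exist by Theorem~\ref{thm:exist} and Lemma~\ref{lem:trans}. Averages over the classes approximate every admissible control in $L^2(G)$, so by Remark~\ref{rem:strong} the minimal values converge to the infimum under \eqref{eq:box}. Yet no subsequence of $(u_N)$ converges in the norm of $L^2(G)$, because its limit would be a minimizer.
\end{Rem}

\section*{Conclusions}

For compartmental models with age and space structure, the obstacle to existence of optimal controls is oscillation between birth cohorts. Cohort compactness excludes it. Where the control acts everywhere, this condition is also necessary for solvability of all tracking problems on a bounded, weakly closed set of nonnegative controls. Time regularity is only one way to ensure it; finitely many age classes already suffice.

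Without such a restriction, even the standard SVIR problem can lack a solution. The parameters of our example were chosen to keep the proof short and are not calibrated to a disease. It remains open whether nonexistence also occurs for realistic contact kernels and waning rates.

\end{document}
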